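# Squaring the Rates of the Primal-Dual Algorithm for Local Convex Problems on Two-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual algorithm of Chambolle and Pock has the rate $O(1/N)$ on non-smooth convex problems, the rate $O(1/N^2)$ if one of the two functions is uniformly convex, and a linear rate if both are. We show that all three can be improved, in terms of arithmetic work, on a large class of imaging problems. We assume that the linear operator is a bounded stencil on a square grid, and that the functions act pixel by pixel and have computable resolvents and self-concordant barriers. With the expected work of $N$ iterations, up to logarithmic factors, a randomized algorithm attains the rates $O(1/N^2)$ and $O(1/N^4)$ in the first two cases. In the third case the condition number $\kappa$ is replaced by $\sqrt\kappa$. These bounds count exact real operations and use fast matrix multiplication. With classical multiplication they become $O(1/N^{5/3})$, $O(1/N^{10/3})$ and $\kappa^{3/5}$. We give applications to denoising, deconvolution with a small kernel, motion estimation and segmentation with a fixed number of labels.

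**Keywords** Convex optimization · Primal-dual methods · Domain decomposition · Interior-point methods · Total variation · Complexity

## 1 Introduction

Most convex models in imaging lead to the minimization of $G(x)+F(Kx)$, where $K$ is linear and $F$, $G$ are simple but non-smooth. The algorithm of Chambolle and Pock [2] is the standard tool for such problems. When $K$ is a finite difference operator, one iteration costs $O(n)$ operations on an image with $n$ pixels. Its three convergence rates cannot be improved by methods which access $K$ only through matrix-vector products [19, 22].

These lower bounds leave open how much work an imaging problem really requires. The operator is usually not a black box, but a stencil on a two-dimensional grid. Interior-point methods can exploit this, and they solve planar linear programs in about $n^{3/2}$ operations [7]. However, their cost per pixel grows with the image. To our knowledge, for a general non-smooth problem on a large grid and an error $\varepsilon$ per pixel, the cost $n/\varepsilon$ of [2] has not been improved by any power of $\varepsilon$.

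We reduce this cost to $n/\sqrt\varepsilon$. Our starting point is a comment in the proof of Theorem 1 of [2], where the fully implicit scheme is identified as the ideal one and set aside as too expensive. An implicit step which is $\kappa$ times longer than the stability limit of the explicit scheme makes the progress of $\kappa$ iterations. We show that it can be computed with the work of about $\sqrt\kappa$ iterations.

The table shows the consequences. Here $N$ is the work in units of $n$ operations, logarithmic factors are omitted, and $\gamma,\delta$ are the convexity parameters of $G$ and $F^*$.

| | Algorithms of [2] | This paper, fast matrix multiplication | This paper, classical multiplication |
|---|---|---|---|
| Error, non-smooth case | $1/N$ | $1/N^2$ | $1/N^{5/3}$ |
| Error, $G$ or $F^*$ uniformly convex | $1/N^2$ | $1/N^4$ | $1/N^{10/3}$ |
| Work, both uniformly convex | $\kappa=\lVert K\rVert/\sqrt{\gamma\delta}$ | $\kappa^{1/2}$ | $\kappa^{3/5}$ |

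The stencil may have arbitrary variable coefficients, and the unknown may be vector-valued. Besides locality, we need a self-concordant barrier for each pixelwise function. The algorithm is given the convexity parameters and bounds on the distance to a solution. It is randomized, but only its cost is random: the error bounds always hold.

The method cuts the image into tiles of side $s$. It treats the tiles implicitly and runs the primal-dual iteration on the seams between them. This divides the number of iterations by $s$. On the other hand, an interior-point method needs about $s$ Newton steps for one tile, so that nothing seems to be gained. The main point of the paper is that this price has to be paid only once. If the iteration is anchored and the barrier weight decreases like $1/k$, then $M$ consecutive tile problems need about $M+s$ Newton steps in total, instead of $Ms$.

Section 2 describes the class of problems. The algorithm and the main theorem are in Sect. 3, and Sect. 4 relates them to earlier work. Section 5 treats uniformly convex problems and Sect. 6 the imaging models. A short discussion closes the paper.

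## 2 The General Problem

Let $\Omega=\{1,\dots,m\}^2$ and $n=m^2$. We fix an integer $d\ge1$. Let $X=\prod_{a\in\Omega}X_a$ and $Y=\prod_{a\in\Omega}Y_a$ be products of Euclidean spaces of dimension at most $d$. We consider

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+G(x)-F^*(y),\tag{1}$$

where $G(x)=\sum_aG_a(x_a)$ and $F(z)=\sum_aF_a(z_a)$ are proper, convex and lower-semicontinuous. A bound $L\ge\|K\|$ is given. The primal energy is $\mathcal E(x)=G(x)+F(Kx)$. We make three assumptions.

**(A1)** The entries of $K$ are given, and the block $K_{ab}$ vanishes if $|a-b|_\infty>d$.

**(A2)** The resolvents of each $G_a$ and $F_a$ cost $O(1)$ operations. By Moreau's identity, so do those of $F_a^*$.

**(A3)** Each function $f$ among the $G_a$ and $F_a$ is given in the form

$$f(v)=\min\{\ell(\xi):\ \xi\in Q_f,\ \pi(\xi)=v\}.\tag{2}$$

Here $\ell$ and $\pi$ are affine. The set $Q_f$ is closed and convex, lies in a space of dimension at most $d$, and contains the unit ball. It has a self-concordant barrier of parameter at most $d$, whose gradient and Hessian cost $O(1)$ operations. Moreover, for a known number $\Gamma$, the coefficients of $\ell,\pi$ are bounded by $\Gamma$, we have $f(v)\ge-\Gamma(1+|v|)$, and a finite minimum in (2) is attained with $|\xi|\le\Gamma(1+|v|+|f(v)|)^d$.

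Assumption (A2) is the one made in [2]. Assumption (A3) holds for Euclidean norms, quadratics, polyhedral functions and their usual combinations, see Sect. 6.

The number $\Gamma$ enters only through its logarithm. We enlarge it so that it also bounds $n+2$, the norms of the starting points, and the positive parameters in our statements ($L$, $N$, step sizes, radii, convexity parameters, tolerances) together with their inverses. The constants $C$ and $O(\cdot)$ depend only on $d$ and on the matrix multiplication algorithm. The notation $\tilde O(\cdot)$ hides in addition a fixed power of $\log\Gamma$. A quantity is *moderate* if it is bounded by $\Gamma^C$.

We count exact operations on real numbers. We fix $\omega\in[5/2,3]$ and an algorithm which multiplies $t\times t$ matrices in $O(t^\omega)$ operations. Inversion then has the same cost [1]. We set

$$p=\frac{2\omega-1}{2\omega-3}.\tag{3}$$

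The choice $\omega=5/2$ is possible by [6] and gives $p=2$. Classical multiplication gives $p=5/3$.

Finally we recall some standard facts, see [19, Sects. 4.1 and 4.2] and [20, Chap. 2]. Let $\phi$ be a self-concordant barrier of parameter $\vartheta\ge1$ for a compact convex body $Q$. For interior points $\xi,\xi'$, let $\|\cdot\|_\xi$ be the norm defined by $\nabla^2\phi(\xi)$, let $\|\cdot\|_\xi^*$ be its dual, and put

$$D(\xi,\xi')=\langle\nabla\phi(\xi')-\nabla\phi(\xi),\xi'-\xi\rangle.$$

**(B1)** If $\lambda=\|\Delta\|_\xi<1$, then $\xi+\Delta$ is interior, and

$$(1-\lambda)^2\nabla^2\phi(\xi)\preceq\nabla^2\phi(\xi+\Delta)\preceq(1-\lambda)^{-2}\nabla^2\phi(\xi),$$

$$\|\nabla\phi(\xi+\Delta)-\nabla\phi(\xi)-\nabla^2\phi(\xi)\Delta\|_\xi^*\le\lambda^2/(1-\lambda).$$

**(B2)** One has $D(\xi,\xi')\ge r^2/(1+r)$ for $r=\|\xi'-\xi\|_\xi$. Since $\phi^*$ is self-concordant, this also holds for $r=\|\nabla\phi(\xi')-\nabla\phi(\xi)\|_\xi^*$. In both cases $r\le1+D$ and $\min(1,r)\le\sqrt{2D}$.

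**(B3)** One has $\|\nabla\phi(\xi)\|^*_\xi\le\sqrt\vartheta$, and $\langle\nabla\phi(\xi),\zeta-\xi\rangle\le\vartheta$ for $\zeta\in Q$. If $\|g-\nabla\phi(\xi)\|_\xi^*\le1/4$, then $\langle g,\zeta-\xi\rangle\le2\vartheta$ for $\zeta\in Q$.

We call $\xi$ an *$\eta$-minimizer* of $\phi+\psi$ if $\|\nabla\phi(\xi)+\nabla\psi(\xi)\|_\xi^*\le\eta$.

## 3 The Algorithm

Given $\tau,\sigma>0$, the *implicit step* from $(x^0,y^0)$ is the unique pair $(x^+,y^+)$ with

$$\frac{x^0-x^+}{\tau}-K^*y^+\in\partial G(x^+),\qquad\frac{y^0-y^+}{\sigma}+Kx^+\in\partial F^*(y^+).\tag{4}$$

As in [2], we measure optimality by the partial gap

$$\mathcal G_{B_1\times B_2}(x,y)=\sup_{y'\in B_2}\mathcal L(x,y')-\inf_{x'\in B_1}\mathcal L(x',y).$$

**Theorem 1** *Assume (A1)–(A3). Let $(x^0,y^0)\in X\times Y$ and $\tau,\sigma,\varepsilon>0$, and put $\kappa=\max(3,L\sqrt{\tau\sigma})$. A randomized algorithm with expected cost $\tilde O(n\kappa^{1/p})$ returns a pair $(x^+,y^+)$ with the following properties.*

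(a) *It is the exact implicit step from a point $(\bar x,\bar y)$ with $\|\bar x-x^0\|^2/\tau+\|\bar y-y^0\|^2/\sigma\le\varepsilon$.*

(b) *For all $(x,y)\in X\times Y$,*

$$\mathcal L(x^+,y)-\mathcal L(x,y^+)\le\frac{\|x-x^0\|^2}{\tau}+\frac{\|y-y^0\|^2}{\sigma}+\varepsilon.\tag{5}$$

(c) *Let $B_1,B_2$ be balls of given radii $R_1,R_2$ around $x^0,y^0$, and let $N\ge1$. For a suitable choice of $\tau,\sigma,\varepsilon$, the expected cost is $\tilde O(nN)$ and*

$$\mathcal G_{B_1\times B_2}(x^+,y^+)\le\frac{LR_1R_2}{N^p}.$$

We now describe the algorithm. The proof is completed in Sect. 3.4.

We substitute $\sqrt\tau x$ for $x$ and $\sqrt\sigma y$ for $y$, and absorb $x^0,y^0$ into $G,F^*$ as linear terms. This preserves (A1)–(A3), with $\Gamma$ replaced by a moderate number. We may therefore assume

$$\tau=\sigma=1,\qquad(x^0,y^0)=0,\qquad\|K\|\le\kappa.$$

Let $\hat u=(\hat x,\hat y)$ be the exact implicit step from $0$, and put $\hat z=K\hat x-\hat y$. Then

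$$-\hat x-K^*\hat y\in\partial G(\hat x),\qquad\hat y\in\partial F(\hat z).\tag{6}$$

For any $u=(x,y)$ we can compute, in $O(n)$ operations,

$$u^+=\big((I+\partial G)^{-1}(-K^*y),\ (I+\partial F^*)^{-1}(Kx)\big),\qquad e(u)=\big(K^*(y^+-y),\ K(x-x^+)\big).$$

By (4), $u^+$ is the exact implicit step from $e(u)$. Since $\hat u^+=\hat u$ and resolvents are nonexpansive,

$$\|e(u)\|\le\kappa\|u^+-u\|\le\kappa(\kappa+1)\|u-\hat u\|.\tag{7}$$

It is thus enough to approximate $\hat u$ in norm.

Next we make the sets $Q_f$ bounded. The implicit step is nonexpansive, so $\|\hat u\|\le\|0^+\|+\|e(0)\|\le(1+\kappa)\|0^+\|$. The point $v=(I+\partial f)^{-1}(0)$ satisfies

$$|v|^2/2-\Gamma(1+|v|)\le\ell(0)+|\pi(0)|^2/2.$$

With Moreau's identity, this shows that $0^+$ is moderate. Hence we know a moderate $R_0\ge\max(1,\|\hat u\|)$. The points and subgradients in (6) are then moderate. So are the values $G_a(\hat x_a)$ and $F_a(\hat z_a)$, by comparison with the point $\pi(0)$ and the lower bound in (A3). Therefore the corresponding minima in (2) are attained in a ball of known moderate radius $R\ge2$. We intersect each $Q_f$ with this ball and add $-\log(R^2-|\xi|^2)$ to its barrier, whose parameter becomes at most $\nu=d+1$.

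We now introduce the tiles. Partition $\mathbb Z^2$ into $s\times s$ squares, shifted by $(h,h)$ with $h$ uniformly distributed in $\{0,\dots,s-1\}$. Their nonempty intersections with $\Omega$ are the *tiles*. With $t=\min(s,m)$, there are $O(n/t^2)$ tiles, each of side at most $t$.

Let $\Sigma$ and $\Sigma'$ be the sets of pixels whose $\ell^\infty$ distance to another square is at most $d$ and $2d$, respectively. Rows of $K$ outside $\Sigma$ involve a single tile, and rows in $\Sigma$ involve only pixels of $\Sigma'$. Let $K_\Sigma$ be $K$ with the rows outside $\Sigma$ set to zero. The expression

$$[u]^2=\kappa\sum_{a\in\Sigma'}|x_a|^2+\kappa\sum_{a\in\Sigma}|y_a|^2-2\langle K_\Sigma x,y\rangle$$

lies between $0$ and $2\kappa\sum_{a\in\Sigma'}|u_a|^2$. It defines a seminorm, whose bilinear form we write $[\cdot,\cdot]$. A pixel belongs to $\Sigma'$ with probability at most $8d/s$. Hence, for fixed $u$,

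$$\mathbb E[u]^2\le\frac{16d\,\kappa}{s}\|u\|^2.\tag{8}$$

Let $\xi$ collect the variables in (2) for all $G_a$, and for the $F_a$ with $a\notin\Sigma$. We call these groups of variables *blocks*. Let $Q$ be the product of their sets and $\phi$ the sum of their barriers. Let $x(\xi)$ and $z_a(\xi)$ be given by the maps $\pi$, and let $\ell(\xi)$ now denote the sum of the affine costs. Put

$$q(\xi)=\ell(\xi)+\frac12\|x(\xi)\|^2+\frac12\sum_{a\notin\Sigma}|(Kx(\xi))_a-z_a(\xi)|^2,\qquad H_a=F_a^*+\frac12|\cdot|^2.$$

Both $\phi$ and $q$ are sums of functions of separate tiles. Let $\hat\xi\in Q$ attain the minima in (2) for $\hat x$ and $\hat z$. The subgradient inequalities in (6) give, for all $\xi\in Q$ and $a\in\Sigma$,

$$\langle\nabla q(\hat\xi),\xi-\hat\xi\rangle+\langle K_\Sigma(x(\xi)-\hat x),\hat y\rangle\ge0,\qquad(K\hat x)_a\in\partial H_a(\hat y_a).\tag{9}$$

The method consists of logarithmically many *stages*, each of which improves an approximation $u^0$ of $\hat u$.

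> **Algorithm 1** (one stage)
>
> - Initialization: Given $u^0$, $\mu>0$, $s\ge1$ and $M\ge3$, draw the shift $h$ and set $\eta=1/(100M^2)$.
> - Iterations ($1\le k\le M$): Put $\tilde u^k=\frac1ku^0+\frac{k-1}{k}u^{k-1}$ and
> $$\psi_k(\xi)=\frac k\mu\Big(q(\xi)+\langle K_\Sigma x(\xi),\tilde y^k\rangle+\frac\kappa2\sum_{a\in\Sigma'}|x_a(\xi)-\tilde x^k_a|^2\Big).$$
> Compute $\xi^k$ which is, on every tile, an $\eta$-minimizer of $\phi+\psi_k$. Define $u^k=(x^k,y^k)$ by $x^k=x(\xi^k)$ and
> $$y_a^k=\begin{cases}(I+\kappa^{-1}\partial H_a)^{-1}\big(\tilde y_a^k+\kappa^{-1}(K(2x^k-\tilde x^k))_a\big)&\text{if }a\in\Sigma,\\ (Kx^k)_a-z_a(\xi^k)&\text{if }a\notin\Sigma.\end{cases}$$

### 3.1 Convergence Analysis of a Stage

The next lemma bounds the error of a stage. It also shows that the tile solutions move slowly in the geometry of the barrier.

**Lemma 1** *Let $V^2=[u^0-\hat u]^2+\mu n$ and $D_k=D(\xi^k,\xi^{k+1})$. Then*

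$$\|u^M-\hat u\|^2\le\frac{CV^2\log M}{M},\qquad\sum_{k=1}^{M-1}kD_k\le\frac{CV^2\log^2M}{\mu}.\tag{10}$$

*Proof* Put $w^k=u^k-\tilde u^k$ and $g^k=-\nabla\psi_k(\xi^k)$. On each tile, $\|g^k-\nabla\phi(\xi^k)\|^*_{\xi^k}\le\eta$. For $a\in\Sigma$, the dual update gives

$$h_a^k:=\kappa(\tilde y_a^k-y_a^k)+(K(2x^k-\tilde x^k))_a\in\partial H_a(y_a^k).$$

We set $h_a^k=0$ elsewhere. Let $\zeta$ be an increment of $\xi$, let $x'$ be the resulting increment of $x(\xi)$, and let $y'\in Y$. The definitions give

$$-[w^k,(x',y')]=\Big\langle\frac\mu kg^k+\nabla q(\xi^k),\zeta\Big\rangle+\langle h^k,y'\rangle+\langle K_\Sigma x',y^k\rangle-\langle K_\Sigma x^k,y'\rangle.\tag{11}$$

We first take $\zeta=\xi^k-\hat\xi$ and $y'=y^k-\hat y$. By the definition of $y^k$ outside $\Sigma$,

$$\langle\nabla q(\xi^k)-\nabla q(\hat\xi),\zeta\rangle=\|x^k-\hat x\|^2+\sum_{a\notin\Sigma}|y_a^k-\hat y_a|^2.$$

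The uniform convexity of $H_a$ gives $\langle h^k-K_\Sigma\hat x,y'\rangle\ge\sum_{a\in\Sigma}|y_a^k-\hat y_a|^2$. Applying (B3) on each tile gives $\langle g^k,\zeta\rangle\ge-4\nu n$. Together with (9), we obtain

$$-[w^k,u^k-\hat u]\ge\|u^k-\hat u\|^2-\frac{4\nu\mu n}{k}.\tag{12}$$

In particular $[u^k-\hat u]^2\le[\tilde u^k-\hat u]^2+8\nu\mu n/k$. By convexity,

$$k[u^k-\hat u]^2\le(k-1)[u^{k-1}-\hat u]^2+[u^0-\hat u]^2+8\nu\mu n.$$

Hence $[u^k-\hat u]\le CV$ and $[u^k-u^0]\le CV$ for all $k$.

Next we take $\zeta=\xi^{k+1}-\xi^k$ and $y'=y^{k+1}-y^k$, and subtract (11) at $k$ from (11) at $k+1$. The terms with $K_\Sigma$ cancel, and $\nabla q$ and $\partial H_a$ are monotone. Therefore

$$-[w^{k+1}-w^k,u^{k+1}-u^k]\ge\frac{\mu}{k+1}\Big\langle g^{k+1}-\Big(1+\frac1k\Big)g^k,\zeta\Big\rangle.$$

By (B2) on each tile, the last inner product is at least

$$D_k-\frac1k\langle\nabla\phi(\xi^k),\zeta\rangle-3\eta(n+D_k).$$

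We estimate the middle term block by block. If $D_{k,b}$ is the contribution of the block $b$ to $D_k$, then (B2) and (B3) yield

$$\langle\nabla\phi_b(\xi_b^k),\zeta_b\rangle\le\nu\min(1,\|\zeta_b\|_{\xi_b^k})\le\nu\sqrt{2D_{k,b}}\le\frac{kD_{k,b}}4+\frac{2\nu^2}k.$$

There are at most $2n$ blocks, and $3\eta\le1/(4k^2)$. It follows that

$$-[w^{k+1}-w^k,u^{k+1}-u^k]\ge\frac\mu{k+1}\Big(\frac{D_k}2-\frac{Cn}{k^2}\Big).\tag{13}$$

The definition of $\tilde u^k$ gives the two identities

$$w^k=\frac{u^k-u^0}{k}+\frac{k-1}k(u^k-u^{k-1}),\qquad w^{k+1}=\frac{u^k-u^0}{k+1}+(u^{k+1}-u^k).\tag{14}$$

Let $\beta_k=(k-1)[u^k-u^{k-1}]$, so that $\beta_1=0$. We insert (14) in (13) and multiply by $k^2$. This gives

$$\beta_{k+1}^2+\frac{\mu k}4D_k\le\beta_k\beta_{k+1}+\frac{C(V\beta_{k+1}+V^2)}{k+1}.$$

Let $\beta=\max_{k\le M}\beta_k$. Using $2\beta_k\beta_{k+1}\le\beta_k^2+\beta_{k+1}^2$ and summing, we find for every $j\le M$

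$$\frac{\beta_j^2}2+\frac\mu4\sum_{k<j}kD_k\le C(V\beta+V^2)\log M.$$

Thus $\beta\le CV\log M$, and the second estimate in (10) follows. Finally, (14) gives $[w^M]\le CV\log M/M$, and (12) gives the first estimate. □

### 3.2 Solving the Tile Problems

In this subsection and the next, $Q$, $\phi$ and $D$ refer to one tile. We have to minimize $\phi+\psi$, where $\psi$ is a convex quadratic with Hessian $P$, starting from the previous solution. The number of steps must be controlled by the barrier alone. Indeed, the movement measured by $P$ is not as small as the one in (10).

> **Algorithm 2** (one tile problem)
>
> - Initialization: Given an interior point $\xi_0$ and $0<\eta\le c:=1/100$, put $b=\nabla(\phi+\psi)(\xi_0)$ and $\theta_0=1$.
> - Iterations ($j\ge0$): Put $r_j=\nabla(\phi+\psi)(\xi_j)-\theta_jb$. Stop if $\theta_j=0$ and $\|r_j\|_{\xi_j}^*\le\eta$. Otherwise take any symmetric $Z_j$ with
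> $$(1-c)\nabla^2\phi(\xi_j)\preceq Z_j\preceq(1+c)\nabla^2\phi(\xi_j),\tag{15}$$
> and update
> $$\begin{cases}v_j=(Z_j+P)^{-1}b,\qquad\delta_j=\min(\theta_j,\ c/\|v_j\|_{\xi_j}),\\ \Delta_j=-(Z_j+P)^{-1}r_j-\delta_jv_j,\\ \xi_{j+1}=\xi_j+\Delta_j,\qquad\theta_{j+1}=\theta_j-\delta_j.\end{cases}$$

We call $\lambda_j=\|\Delta_j\|_{\xi_j}$ the *length* of step $j$.

**Lemma 2** *Algorithm 2 stops at an $\eta$-minimizer $\xi'$ after $O\big(\sqrt{D(\xi_0,\xi')}+\log(1/\eta)\big)$ steps. Each step has length at most $2c$, and the total length is $O\big(\sqrt{D(\xi_0,\xi')+\eta}\big)$.*

*Proof* For the analysis we let the iteration run forever. Let $\xi^*$ be the exact minimizer and put $D^*=D(\xi_0,\xi^*)$. Since $\psi$ is quadratic,

$$r_{j+1}=\nabla\phi(\xi_j+\Delta_j)-\nabla\phi(\xi_j)-Z_j\Delta_j.$$

If $\lambda_j\le2c$, then (B1) and (15) give

$$\|r_{j+1}\|^*_{\xi_{j+1}}\le\frac{\lambda_j}{1-\lambda_j}\Big(\frac{\lambda_j}{1-\lambda_j}+c\Big)\le\frac{\lambda_j}{30}.$$

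Also $\|(Z_j+P)^{-1}r_j\|_{\xi_j}\le\|r_j\|^*_{\xi_j}/(1-c)$, because $P\succeq0$. Since $r_0=0$, induction shows, with $\lambda_{-1}=0$, that

$$\lambda_j\le2c,\qquad\|r_j\|_{\xi_j}^*\le\frac c{15},\qquad\big|\lambda_j-\delta_j\|v_j\|_{\xi_j}\big|\le\frac{\lambda_{j-1}}{29}.\tag{16}$$

Call a step *full* if $\delta_j\|v_j\|_{\xi_j}=c$. After the first step which is not full we have $\theta=0$, and from then on the lengths and residuals decay geometrically. A full step has $\lambda_j\ge0.9c$. Multiplying $(Z_j+P)\Delta_j+r_j=-\delta_jb$ by $\Delta_j$, we obtain for such a step

$$\frac{c^2}2+\|\Delta_j\|_P^2\le-\delta_j\langle b,\Delta_j\rangle,\tag{17}$$

where $\|\Delta\|_P^2=\langle P\Delta,\Delta\rangle$.

Call $\xi_j$ *far* if $\|\xi^*-\xi_j\|_{\xi_j}>c/10$. Suppose that the first $i\ge1$ steps are full and that $\xi_i$ is far. With $\Delta^*=\xi^*-\xi_i$, the definition of $r_i$ gives

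$$D(\xi_i,\xi^*)+\langle r_i,\Delta^*\rangle+\|\Delta^*\|_P^2=-\theta_i\langle b,\Delta^*\rangle.$$

By (B2) and (16), the first two terms have a positive sum. In particular $\theta_i>0$. We divide this identity by $\theta_i$, divide (17) by $\delta_j$, and add:

$$\frac{c^2}2\sum_{j<i}\frac1{\delta_j}+\sum_{j<i}\frac{\|\Delta_j\|_P^2}{\delta_j}+\frac{\|\Delta^*\|_P^2}{\theta_i}\le-\langle b,\xi^*-\xi_0\rangle=D^*+\|\xi^*-\xi_0\|_P^2.$$

The denominators sum to one. By Jensen's inequality, the terms with $P$ on the left dominate the one on the right. Since $\sum_{j<i}1/\delta_j\ge i^2$, we get

$$c^2i^2\le2D^*.\tag{18}$$

By (B1), at least one endpoint of each full step is far. Hence the number $J$ of full steps is finite. Suppose that $J\ge1$. Then either (18) applies with some $i\ge\max(1,J-1)$, or $J=1$ and $\xi_0$ is far, in which case $D^*\ge c^2/200$ by (B2). In both cases $J=O(\sqrt{D^*})$. By (16), the total length is at most $2c(J+1)=O(\sqrt{D^*})$.

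If $J=0$, then $\lambda_j\le29^{-j}\lambda_0$ and the iterates converge to $\xi^*$. By (B1) we have $\|\xi^*-\xi_0\|_{\xi_0}\ge\lambda_0/2$, so the total length is again $O(\sqrt{D^*})$. In all cases the stopping test is met after $J+O(\log(1/\eta))$ steps.

It remains to compare $D^*$ with $D'=D(\xi_0,\xi')$. We have $D(\xi',\xi^*)\le\eta\|\xi^*-\xi'\|_{\xi'}$. By (B2), both $\|\xi^*-\xi'\|_{\xi'}$ and $\|\nabla\phi(\xi^*)-\nabla\phi(\xi')\|^*_{\xi'}$ are then at most $2\eta$. Expanding $D^*$ around $\xi'$ and using (B2) again gives

$$D^*\le D'+4\eta(1+D')+4\eta^2\le2D'+5\eta.\qquad\square$$

For $k\ge2$ we compute $\xi^k$ by Algorithm 2, started at $\xi^{k-1}$. For $k=1$ we start at the origin and apply Algorithm 2 successively to the quadratics

$$-2^{-i}\langle\nabla\phi(0),\cdot\rangle\quad(i=1,\dots,I),\qquad\text{and then}\qquad2^{-i}\psi_1\quad(i=I,\dots,0).$$

We choose $I$ so that the two functions of index $I$ have gradients of norm at most $1/\operatorname{diam}Q$ on $Q$.

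**Lemma 3** *If $\|u^0\|$ and $1/\mu$ are moderate, the number of steps and the total length needed for $\xi^1$ are $\tilde O(t)$.*

*Proof* The barrier of the tile has parameter $\vartheta=O(t^2)$. Since $Q$ contains the unit ball, (B3) gives $\|\nabla\phi(0)\|\le\vartheta$. So we can take $I=O(\log\Gamma)$. By Lemma 2, it suffices to show that $D=O(\vartheta)$ between consecutive points of the sequence. Note that the origin is the exact minimizer for $i=0$ in the first family.

Let $\xi,\xi'$ be $\eta$-minimizers for $\psi,\psi'$, and put $g=-\nabla\psi(\xi)$ and $g'=-\nabla\psi'(\xi')$. By (B2),

$$D(\xi,\xi')-2\eta(1+D(\xi,\xi'))\le\langle g'-g,\xi'-\xi\rangle.$$

If $\psi'=2\psi$, the convexity of $\psi$ and (B3) bound the right-hand side by $\langle g,\xi'-\xi\rangle\le2\vartheta$. As $D$ is symmetric, this covers both families. At the junction of the two families, the right-hand side is at most $2$. □

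### 3.3 Solving the Linear Systems

A new factorization at every step would be too expensive. The freedom in (15) allows us to update it lazily. The techniques in this subsection are known, see Sect. 4.3.

**Lemma 4** *Under the assumptions of Lemma 3, suppose that the calls of Algorithm 2 on a tile during a stage make $J$ steps of total length $\Lambda$. The matrices $Z_j$ can be chosen along the way so that the total cost is*

$$\tilde O\big(Jt^2+\Lambda t^{\omega-1/2}+t^\omega\big).$$

*Proof* During a stage we have $P=\alpha P_0$ for a fixed matrix $P_0$. The scalar $\alpha$ is first zero, and then increases from $2^{-I}/\mu$ to $M/\mu$. We store a factorization of $A=\bar Z+\bar\alpha P_0$. Here $\bar\alpha$ is an earlier value of $\alpha$, and each diagonal block of $\bar Z$ is the Hessian of its barrier at an earlier iterate.

*The factorization.* The positive definite matrix $A$ is a sum of positive semidefinite matrices $A_a$, one for each pixel, where $A_a$ involves only variables within distance $d$ of $a$. We subdivide the tile by a quadtree. For a node $v$ of side $t_v$, let $\mathsf B$ be the set of variables involved both in a term inside $v$ and in a term outside. It has $O(t_v)$ elements. Let $S_v$ be the Schur complement of $\sum_{a\in v}A_a$ onto $\mathsf B$.

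Let $E$ be the sum of the matrices $S$ of the children of $v$, or $A_a$ at a leaf. It has size $O(t_v)$ and is indexed by $\mathsf B$ and a further set $\mathsf I$. The block $E_{\mathsf{II}}$ is positive definite, since it is a Schur complement of a principal submatrix of $A$. With $W=E_{\mathsf{II}}^{-1}$ we have

$$S_v=E_{\mathsf{BB}}-E_{\mathsf{BI}}WE_{\mathsf{IB}}.$$

We store $E$ and $W$ at every node. Building this structure costs $O(t^\omega)$. Solving a system with $A$ by block substitution costs $O(\sum_vt_v^2)=\tilde O(t^2)$.

*Changing $r$ blocks.* Suppose that $E$ changes by $UTU^*$, with $T$ symmetric. Put

$$\tilde U=U_{\mathsf B}-E_{\mathsf{BI}}WU_{\mathsf I},\qquad\tilde T=(I+TU_{\mathsf I}^*WU_{\mathsf I})^{-1}T.$$

The inverse exists because the new block $E_{\mathsf{II}}$ is positive definite. By the Woodbury identity, $W$ changes by $-WU_{\mathsf I}\tilde TU_{\mathsf I}^*W$ and $S_v$ changes by $\tilde U\tilde T\tilde U^*$. We pass these factors up the tree, concatenating those of the children. If $U$ has more columns than rows, we multiply the factors out and replace $U$ by the identity.

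Thus $U$ has $O(\min(r,t_v))$ columns. Cutting the products into square pieces, the work at $v$ is $O(t_v^2\min(r,t_v)^{\omega-2})$. The whole update costs

$$\tilde O\big(t^2\min(r,t)^{\omega-2}\big).\tag{19}$$

*The schedule.* We group the steps into rounds. A round ends as soon as its total length reaches $c/30$. There are $O(\Lambda)$ completed rounds, each of length at most $1$. The *movement* of a block over some steps is the sum of the local norms of its components in these steps. In one round, the vector of all movements has Euclidean norm at most $1$.

Let $l_0=\lceil\log_2(2t)\rceil$. At the end of round $i$, we consider each $l<l_0$ such that $2^l$ divides $i$. We refresh the Hessians of the blocks whose movement in the last $2^l$ rounds is at least $c/(60l_0)$. By the triangle inequality, there are $O(4^ll_0^2)$ such blocks. If $2^{l_0}$ divides $i$, we refresh all $O(4^{l_0})$ blocks. Level $l$ occurs $O(2^{-l}\Lambda)$ times, and

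$$2^{-l}\min(4^l,t)^{\omega-2}\le t^{\omega-5/2}.$$

By (19), all updates together cost $\tilde O(\Lambda t^{\omega-1/2})$. In addition, whenever $\alpha>e^{c/5}\bar\alpha$ we set $\bar\alpha=\alpha$ and rebuild the structure. This happens $\tilde O(1)$ times.

It remains to check (15). The completed rounds since the last refresh of a block form at most $2l_0$ dyadic intervals, none of which triggered a refresh. Including the current round, the movement of the block since then is at most $c/15$. By (B1), its stored Hessian is correct up to a factor $e^{\pm c/5}$. Hence $Z_j=(\alpha/\bar\alpha)\bar Z$ satisfies (15), where the ratio is read as $1$ if $\alpha=0$. For this choice $Z_j+P$ is a multiple of $A$. Apart from the updates, each step therefore costs $\tilde O(t^2)$. □

### 3.4 Proof of Theorem 1

We choose

$$s=\lceil\kappa^{1-1/p}\rceil,\qquad M=\lceil C_0\kappa^{1/p}\log\kappa\rceil,$$

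with a large constant $C_0$. Starting from $u=0$, we run stages $j=0,1,\dots$ with independent shifts. Stage $j$ uses

$$\mu=\frac{\kappa E_j}{sn},\qquad E_j=2^{-j}R_0^2.$$

Its output is projected onto the ball of radius $R_0$, which does not increase the distance to $\hat u$, and is passed to the next stage.

We claim that the input of stage $j$ satisfies $\mathbb E\|u^0-\hat u\|^2\le E_j$. This is true for $j=0$. The input is independent of the new shift, so (8) gives

$$\mathbb EV^2\le C\kappa E_j/s=C\mu n.\tag{20}$$

By Lemma 1, the expected squared error of the output is at most $C\kappa E_j\log M/(sM)$. This is at most $E_j/2$ if $C_0$ is large, which proves the claim.

We now count the work of a stage. Let $D_{k,T}$ be the contribution of the tile $T$ to $D_k$. The Cauchy–Schwarz inequality, used twice, and Lemma 1 give

$$\sum_T\sum_{k<M}\sqrt{D_{k,T}}\le\frac{C\sqrt n}{t}\sum_{k<M}\sqrt{D_k}\le\frac{C\sqrt n}t\Big(\log M\sum_{k<M}kD_k\Big)^{1/2}=\tilde O\Big(\frac nt\cdot\frac V{\sqrt{\mu n}}\Big).$$

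Since $M\sqrt\eta\le1$, Lemmas 2 and 3 show that the total length on $T$ is $\tilde O(t+\sum_k\sqrt{D_{k,T}})$. The number of steps obeys the same bound with an additional term $\tilde O(M)$. We apply Lemma 4 and sum over the $O(n/t^2)$ tiles. The rest of Algorithm 1 costs $O(nM)$, so a stage costs

$$\tilde O\Big(nM+nt^{\omega-3/2}\Big(1+\frac V{\sqrt{\mu n}}\Big)\Big).$$

By (3) we have $(1-1/p)(\omega-3/2)=1/p$. With $t\le s$ and (20), the expected cost is $\tilde O(n\kappa^{1/p})$.

After $O(\log\Gamma)$ stages, (7) gives $\mathbb E\|e(u)\|^2\le\varepsilon/2$. In all these stages $1/\mu$ is moderate, as Lemma 3 requires. We test whether $\|e(u)\|^2\le\varepsilon$. If so, we return $u^+$, and otherwise we start again from $u=0$ with new shifts. Each attempt succeeds with probability at least $1/2$, so the expected cost at most doubles. Undoing the scaling proves (a).

For (b), the subgradient inequalities in (4), written at $(\bar x,\bar y)$, give

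$$\mathcal L(x^+,y)-\mathcal L(x,y^+)\le\frac{\langle\bar x-x^+,x^+-x\rangle}\tau+\frac{\langle\bar y-y^+,y^+-y\rangle}\sigma\le\frac{\|x-\bar x\|^2}{2\tau}+\frac{\|y-\bar y\|^2}{2\sigma}.$$

Then (5) follows from (a). For (c), we take

$$\tau=\frac{3N^pR_1}{LR_2},\qquad\sigma=\frac{3N^pR_2}{LR_1},\qquad\varepsilon=\frac{LR_1R_2}{3N^p},$$

so that $\kappa=3N^p$. □

*Remark 1* No constraint qualification is needed. The barrier acts on each block separately, and all couplings inside a tile belong to the quadratic part. In particular, local equality constraints are allowed.

## 4 Connections to Existing Algorithms

### 4.1 First-Order Methods

On the seams, Algorithm 1 is the iteration of [2] with $\theta=1$. The seminorm $[\cdot]$ is a degenerate version of the metric in which He and Yuan [11] interpret that iteration as a proximal point method. The averaging with $u^0$ is due to Halpern [10]. The $1/k$ decay of consecutive differences in such iterations is known, see [23]. What Lemma 1 adds is the second estimate in (10), which comes from keeping the dissipation of a decreasing barrier.

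There is no conflict with the lower bounds of [19, 22], since we use the entries of $K$. Other improvements of first-order methods, such as [13, 24], concern the dependence on the dimension or the mesh size. They still use at least of the order of $1/\varepsilon$ iterations.

### 4.2 Domain Decomposition

Domain decomposition for total variation problems has been studied extensively, see for instance [8, 15]. Shifted partitions go back to [12]. For linear systems, combining partial elimination with an outer iteration is a classical idea, and [14] is a recent example. In that setting one factorization serves for all outer iterations. For a non-smooth problem, the active constraints may change at every iteration. Lemmas 1 and 2 show that, after smoothing, the total change is only that of a single interior-point run, up to logarithmic factors.

### 4.3 Interior-Point Methods

The link between the number of Newton steps and length in the barrier metric is due to Nesterov and Todd [21]. Barriers have been combined with splitting methods in [17, 18].

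Lemma 4 rests on nested dissection [9] and on lazy low-rank updates as in [5], with the dyadic schedule described in [16]. Such tools were combined by Dong, Goranci, Li, Sachdeva and Ye [7] to solve planar linear programs in $\tilde O(n^{3/2})$ operations, and their work is the closest to ours. Used as a black box, a solver of this speed costs $s$ operations per pixel in each of $\kappa/s$ iterations. This only returns the cost $n\kappa$ of [2].

Special structure can give more. Anisotropic total variation problems for scalar images reduce to network flows, which can be solved in almost linear time [3]. For isotropic total variation, Chin, Madry, Miller and Peng [4] obtain the bound $\tilde O(n^{4/3}\varepsilon^{-8/3})$ for a relative error $\varepsilon$. Neither result covers the class (A1)–(A3).

## 5 Acceleration

We now derive the rates for uniformly convex problems by repeating the implicit step. In this section we assume that (1) has a saddle-point $(x^*,y^*)$ of norm at most $\Gamma$. Uniform convexity of $G$ with parameter $\gamma$ means that $G-\frac\gamma2\|\cdot\|^2$ is convex.

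### 5.1 One of $G$ and $F^*$ Is Uniformly Convex

Let $G$ be uniformly convex with parameter $\gamma$, and let $\|y^*-y^0\|\le R_2$. Then

$$\mathcal G(x):=\sup_{\|y-y^0\|\le R_2}\mathcal L(x,y)-\mathcal L(x^*,y^*)\ge\frac\gamma2\|x-x^*\|^2.$$

We obtain $x^{j+1}$ from $(x^j,y^0)$ by Theorem 1, with $\tau=4/\gamma$, $\sigma=5\gamma N^{2p}/L^2$ and $\varepsilon=R_2^2/\sigma$. Here $\kappa=O(N^p)$. Since $\mathcal L(x^*,y^+)\le\mathcal L(x^*,y^*)$, inequality (5) gives

$$\mathcal G(x^{j+1})\le\frac\gamma4\|x^j-x^*\|^2+\frac{2R_2^2}\sigma.$$

The first term is moderate for $j=0$, and at most $\mathcal G(x^j)/2$ afterwards. After $O(\log\Gamma)$ steps we have $\mathcal G(x^j)\le5R_2^2/\sigma$.

Now let $F^*$ be uniformly convex with parameter $\delta$, and let $\|x^*-x^0\|\le R_1$. We obtain $(x^{j+1},y^{j+1})$ from $(x^0,y^j)$, with $\sigma=16/\delta$, $\tau=5\delta N^{2p}/L^2$ and $\varepsilon=R_1^2/\tau$. For $j\ge1$, put $v^j=\nabla F(Kx^j)$. Since $v^j$ maximizes $\mathcal L(x^j,\cdot)$ and $y^*$ maximizes $\mathcal L(x^*,\cdot)$,

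$$\mathcal G_j:=\mathcal E(x^j)-\mathcal L(x^*,y^j)\ge\frac\delta2\big(\|v^j-y^*\|^2+\|y^j-y^*\|^2\big).$$

Inequality (5) at $(x^*,v^{j+1})$ gives

$$\mathcal G_{j+1}\le\frac{2R_1^2}\tau+\frac14\mathcal G_{j+1}+\frac\delta8\|y^j-y^*\|^2.$$

The last term is moderate for $j=0$, and at most $\mathcal G_j/4$ afterwards. After $O(\log\Gamma)$ steps we have $\mathcal E(x^j)-\min\mathcal E\le\mathcal G_j\le5R_1^2/\tau$. This proves the following theorem.

**Theorem 2** *Assume (A1)–(A3), and let $(x^*,y^*)$ be a saddle-point of norm at most $\Gamma$. Let $N\ge1$. In each of the following cases, with the parameters given, the point $x$ can be computed at expected cost $\tilde O(nN)$.*

(a) *If $G$ is uniformly convex with parameter $\gamma$ and $\|y^*-y^0\|\le R_2$, then*

$$\|x-x^*\|^2\le\frac{2L^2R_2^2}{\gamma^2N^{2p}}.$$

*If moreover $\operatorname{dom}F^*$ lies within distance $R_2$ of $y^0$, then $\mathcal E(x)-\min\mathcal E\le L^2R_2^2/(\gamma N^{2p})$.*

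(b) *If $F^*$ is uniformly convex with parameter $\delta$ and $\|x^*-x^0\|\le R_1$, then*

$$\mathcal E(x)-\min\mathcal E\le\frac{L^2R_1^2}{\delta N^{2p}}.$$

### 5.2 Both Functions Are Uniformly Convex

We take $\tau=1/\gamma$ and $\sigma=1/\delta$, and use the norm $\|u\|_{\gamma,\delta}^2=\gamma\|x\|^2+\delta\|y\|^2$. If $u^+$ is the implicit step from $\bar u$, then (4) and uniform convexity give

$$\langle\bar u-u^+,u^+-u^*\rangle_{\gamma,\delta}\ge\|u^+-u^*\|_{\gamma,\delta}^2.$$

Hence $2\|u^+-u^*\|_{\gamma,\delta}\le\|\bar u-u^*\|_{\gamma,\delta}$. We apply Theorem 1(a) repeatedly, with tolerance $\varepsilon/4$. Each application halves the distance to $u^*$, up to an error $\sqrt\varepsilon/4$. So $O(\log\Gamma)$ applications give the next result.

**Theorem 3** *Assume (A1)–(A3). Let $G$ and $F^*$ be uniformly convex with given parameters $\gamma$ and $\delta$, and let the saddle-point have norm at most $\Gamma$. A pair with $\gamma\|x-x^*\|^2+\delta\|y-y^*\|^2\le\varepsilon$ can be computed at expected cost*

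$$\tilde O\Big(n\Big(1+\frac L{\sqrt{\gamma\delta}}\Big)^{1/p}\Big).$$

*The dependence on $\varepsilon$ is through a fixed power of $\log(1/\varepsilon)$.*

## 6 Applications

We return to the models of [2, Sect. 6]. The grid spacing is one, so that $\|\nabla\|^2\le8$, and the data $g$ take values in $[0,1]$.

### 6.1 Checking the Assumptions

The epigraphs of $|v|$ and $|v|^2$ have the barriers $-\log(r^2-|v|^2)$ and $-\log(r-|v|^2)$, where $r$ is the epigraph variable. Intervals, simplices and polyhedral functions have logarithmic barriers. For a simplex, we first eliminate one coordinate. The Huber function is $\min_w|w|+|v-w|^2/(2\alpha)$. After a translation and a dilation of $Q_f$, all these functions satisfy (A3), and their resolvents are elementary.

The tighter relaxation of the segmentation problem in [2] uses the integrand

$$\Psi(v)=\min\Big\{\sum_{l<l'}|w_{ll'}|:\ v=\sum_{l<l'}(e_l-e_{l'})\otimes w_{ll'}\Big\},$$

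where the $e_l$ are the unit vectors of the $k$ labels. Its resolvent has no simple formula, but we can avoid it. We treat the $w_{ll'}$ with $l<l'<k$ as additional primal variables, and solve the constraint for the $w_{lk}$. The regularizer is then a sum of Euclidean norms of local linear expressions.

### 6.2 The Resulting Bounds

Suppose that $L=O(1)$ and that a minimizer has norm $O(\sqrt n)$. Suppose also that, for every $x\in\operatorname{dom}G$, the function $F$ has a subgradient of norm $O(\sqrt n)$ at $Kx$. With balls of radius $O(\sqrt n)$ around the origin, the partial gap then bounds $\mathcal E(x^+)-\min\mathcal E$. By Theorem 1(c), an energy error of $\varepsilon\le1$ per pixel costs $\tilde O(n\varepsilon^{-1/p})$.

These conditions hold for the following models, with the model parameters fixed.

- **TV-$L^1$ denoising.** By truncation, some minimizer takes values in $[0,1]$.
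- **Deconvolution, zooming and TV inpainting.** We assume that the kernel has bounded size and that the gray values are constrained to $[0,1]$.
- **Motion estimation.** We assume a known bound on the root mean square of a minimizer of the linearized problem.
- **Segmentation.** We assume a fixed number of labels. Both relaxations are covered, since the labeling functions and the optimal $w_{ll'}$ are bounded.

For the ROF model we use Theorem 2(a), with $\gamma=\lambda$ and $R_2=\sqrt n$. For the Huber-ROF model we use Theorem 3, with $\gamma=\lambda$ and $\delta=\alpha$. The table gives the operations per pixel for $p=2$, without logarithmic factors, for $\lambda\varepsilon\le1$ and $\lambda\alpha\le1$.

| Model | First-order methods | This paper |
|---|---|---|
| The models listed above, energy error $\varepsilon n$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| ROF, energy error $\varepsilon n$ | $(\lambda\varepsilon)^{-1/2}$ | $(\lambda\varepsilon)^{-1/4}$ |
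| Huber-ROF, high accuracy | $(\lambda\alpha)^{-1/2}$ | $(\lambda\alpha)^{-1/4}$ |

For example, take $\varepsilon=1/\sqrt n$ in the first row. The first-order and the interior-point bounds are then both of order $n^{3/2}$, while Theorem 1 gives $\tilde O(n^{5/4})$.

## 7 Discussion

We have shown that, for local problems on a two-dimensional grid with computable barriers, a long implicit step is much cheaper than the explicit steps it replaces. As a result, the three rates of [2] are not optimal in terms of arithmetic work on this class. They can be squared with fast matrix multiplication, and improved by a power without it. These are worst-case bounds in exact arithmetic. We have not implemented the method or analyzed rounding errors, and we make no claim about its speed at usual image sizes.

Several questions remain open: (a) whether the barriers can be dispensed with, so that resolvents alone suffice; (b) whether there is any gain in three dimensions, where one substitution in a tile already costs $s$ operations per voxel; (c) whether non-local operators, such as large blur kernels or curvelet transforms, can be included; and (d) what the best possible exponent $p$ is.
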